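# A short convergence proof for the bundle-gradient sampling method for minimizing nonsmooth convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence theorem of Maleknia and Shamsi for their Bundle-Gradient Sampling (B-GS) method: the objective values decrease to the infimum, and the iterates converge to a minimizer whenever one exists. The proof consists of two elementary lemmas and has the following features. (i) Terminating and nonterminating inner loops are treated together. (ii) It needs no optimality conditions for the subproblems, no $\epsilon$-subdifferentials and no nonlinear recurrence. (iii) The perturbations that keep the iterates at points of differentiability, which the original proof takes arbitrarily small and then drops, are retained and only have to be summable. An example shows that some restriction on them is necessary if the theorem is to hold for every run.

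**Keywords** Nonsmooth convex optimization · Bundle method · Gradient sampling · Convergence analysis

## 1 Introduction

The subject of this paper is the problem
$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$
for an arbitrary convex function $f:\mathbb R^n\to\mathbb R$. The set $X^*$ of minimizers may be empty or unbounded, and $\inf f$ may be $-\infty$.

Bundle methods approach (1) through a polyhedral lower model of $f$, which is refined until it yields enough descent. Kiwiel [4] showed that the old part of the model can be compressed into one aggregate linearization. Schramm and Zowe [11] added a trust region rule that decides between refining the model and shortening the step. Concise analyses of the classical proximal bundle method were given by Correa and Lemaréchal [2] and, with rates, by Díaz and Grimmer [3] and Liao and Zheng [7].

Gradient Sampling (GS) methods, introduced by Burke, Lewis and Overton [1] and further analyzed by Kiwiel [5], instead collect gradients at random points near the iterate. They also perturb a trial point at which $f$ is not differentiable.

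The B-GS method of Maleknia and Shamsi [8] joins the two approaches. Its stepsize may tend to zero and its trial points are perturbed, so the theorems for the classical method do not apply directly. The analysis in [8], which is the only one we know for this method, follows [4, 11]. It comprises four lemmas, two corollaries and four theorems, the principal one being [8, Theorem 2].

In this paper, all four theorems are derived from two statements. The first is that the iterates converge if some point is at least as good as all of them. The second is that the stationarity measure cannot stay away from zero along a bounded infinite run, because each kind of step could then occur only finitely often.

The ingredients are classical. The distance estimate in Lemma 1 appears in [2, 4, 11], adding a multiple of $f$ to a squared distance is a standard Lyapunov device, and summable errors are used as in Rockafellar [10]. In Lemma 2, the bound on the aggregate gradient and the use of the Schramm–Zowe test come from [8, 11]. Testing the subproblem along a segment goes back to Wolfe [12] and Kiwiel [4]; Liang [6] relates such steps to the conditional gradient method. Counting each kind of step separately is usual in complexity analyses such as [3].

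Our contribution is an arrangement of these ideas that needs less machinery. Earlier treatments of the inner loop use either the optimality conditions and strong convexity of the primal subproblem [2, 7] or a recurrence of the form $w_{i+1}\le w_i-cw_i^2$ [3, 4, 8]. We only compare the optimal value of the subproblem with its value at a convex combination with a fixed weight. In addition, one Lyapunov function replaces the series estimates of [8] and absorbs the perturbations. Working with affine minorants removes the bookkeeping of linearization errors and the semicontinuity arguments.

One point of the statement needs care. The perturbations in [8] are bounded by a parameter $\sigma$, and the proofs of [8, Lemmas 1 and 3] discard them at every step on the ground that $\sigma$ can be taken as small as desired. We make this convention precise by requiring the perturbations to be summable. Read with one constant $\sigma$ and as a statement about every run, [8, Theorem 2] is false (Example 1).

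Section 2 fixes the notation and Section 3 describes the method. The whole convergence proof is in Section 4. Section 5, which that proof does not use, discusses a constant $\sigma$, and Section 6 contains concluding remarks.

## 2 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $B(x,\varepsilon)$ for a closed ball. A convex function $f:\mathbb R^n\to\mathbb R$ is Lipschitz on bounded sets and has a nonempty subdifferential $\partial f(x)$ at every point. It is differentiable on a set $D$ whose complement has measure zero [9, Theorems 10.4, 23.4 and 25.5]. By definition, $0\in\partial f(x)$ means that $x\in X^*$.

A *cut* is an affine function $\ell$ with $\ell\le f$ on $\mathbb R^n$. Convex combinations of cuts are cuts. For $s\in D$, the linearization
$$h_s(u):=f(s)+\langle\nabla f(s),u-s\rangle$$
is a cut.

## 3 The Bundle-Gradient Sampling (B-GS) method

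This section restates [8, Algorithm 2], with the stopping tolerance set to zero as in the analysis there. We use a single index $j$ that counts all passes through the inner loop, in place of the pair $(k,i)$ of [8].

### 3.1 Polyhedral model and search direction

At pass $j$, the method holds a point $x_j\in D$, a sampling radius $\varepsilon_j$, the stepsize $t_j:=\varepsilon_j^\alpha$, and a finite set $\mathcal B_j$ of cuts, called the *bundle*. A *fresh* bundle consists of the linearizations at $x_j$ and at $m$ independent uniform points of $B(x_j,\varepsilon_j)$. The method aborts if one of these points is not in $D$, which has probability zero.

The *aggregate cut* $\ell_j$ minimizes
$$W_j(\ell):=f(x_j)-\ell(x_j)+\tfrac{t_j}{2}\|\nabla\ell\|^2\qquad\text{over }\ \ell\in\operatorname{conv}\mathcal B_j. \tag{2}$$
Expressed in the weights of the convex combination, (2) is the quadratic program solved in [8], with its objective multiplied by $t_j$. Note that $W_j(\ell)\ge0$ for every cut $\ell$. Put
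$$g_j:=\nabla\ell_j,\qquad e_j:=f(x_j)-\ell_j(x_j)\ge0,\qquad y_j:=x_j-t_jg_j .$$
The *predicted decrease* and the *stationarity measure* are
$$\delta_j:=f(x_j)-\ell_j(y_j)=e_j+t_j\|g_j\|^2,\qquad v_j:=e_j+\tfrac12\|g_j\|^2. \tag{3}$$
In [8], the quantities $g_j$, $e_j$, $y_j-x_j$ and $-\delta_j$ are denoted by $\tilde g_{k,i}$, $\tilde e_{k,i}$, $d_{k,i}$ and $z_{k,i}$.

### 3.2 Sufficient decrease and differentiable perturbation

A point $s$ gives *sufficient decrease* if
$$f(s)\le f(x_j)-\beta\delta_j. \tag{4}$$
The trial point $y_j$ is replaced by a point
$$s_j=y_j+p_j\in D$$
that satisfies (4) if and only if $y_j$ does. If $y_j\in D$, then $p_j=0$. Otherwise, $p_j$ is drawn uniformly from $B(0,\sigma)$, then from $B(0,\sigma/2)$, and so on, until a suitable vector is found. This is the task of the routines FDP1 and FDP2, as described in the text of [8]. The bound $\sigma>0$ is an argument of these routines.

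### 3.3 The algorithm

**Algorithm 1 (B-GS).** Choose $x_0\in D$, $\varepsilon_0,\alpha,\gamma>0$, $\beta,\mu\in(0,1)$ and $m\in\mathbb N_0$, and form a fresh bundle $\mathcal B_0$. For $j=0,1,\dots$, solve (2) and stop if $v_j=0$. Otherwise, compute $s_j$ and take the first of the following steps that applies.

- **Serious step.** If $y_j$ satisfies (4), set $x_{j+1}:=s_j$, keep the radius, and form a fresh bundle.
- **Enrichment step.** If
$$f(x_j)-h_{s_j}(x_j)\le\gamma e_j\quad\text{or}\quad |f(y_j)-f(x_j)|\le v_j, \tag{5}$$
keep the point and the radius. Let $\mathcal B_{j+1}$ consist of $\ell_j$, $h_{s_j}$, $h_{x_j}$ and some members of $\mathcal B_j$.
- **Null step.** Keep the point, set $\varepsilon_{j+1}:=\mu\varepsilon_j$, and form a fresh bundle.

The members of $\mathcal B_j$ retained in an enrichment step are selected in [8] by their weights. We allow any selection. In all cases $h_{x_j}\in\mathcal B_j$, and the sequences $\{t_j\}$ and $\{f(x_j)\}$ are nonincreasing.

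An outer iteration of [8] ends with a serious or a null step, so the outer iterates form a subsequence of $\{x_j\}$. A *nonterminating inner loop* is an infinite run in which all but finitely many steps are enrichment steps.

## 4 Convergence analysis

Since $\ell_j$ is a cut, for all $j$ and all $u\in\mathbb R^n$ we have
$$f(x_j)-f(u)\le f(x_j)-\ell_j(u)=e_j+\langle g_j,x_j-u\rangle\le v_j+\sqrt{2v_j}\,\|x_j-u\|. \tag{6}$$
This settles the case of finite termination.

**Theorem 1.** *With probability 1, if Algorithm 1 terminates at pass $j$, then $x_j\in X^*$.*

*Proof.* Outside an event of probability zero, termination means that $v_j=0$. Now apply (6). ∎

In the rest of this section we fix an infinite run, so that no probability is involved, and put $f_\infty:=\lim_j f(x_j)\in[-\infty,\infty)$. The smallness of the perturbations is used in the following form.

**Assumption 1.** $\sum_j\|p_j\|<\infty$.

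This holds for every run if pass $j$ uses a bound $\sigma_j$ with $\sum_j\sigma_j<\infty$. It also holds when the perturbations are omitted, as they are in the estimates and in the implementation of [8].

We begin with the convergence of the iterates.

**Lemma 1.** *If Assumption 1 holds and $f(u)\le f_\infty$ for some $u\in\mathbb R^n$, then $\{x_j\}$ converges.*

*Proof.* Put $c:=2t_0/\beta$ and, for any such $u$,
$$r_j:=\Big(\|x_j-u\|^2+c\,\big(f(x_j)-f_\infty\big)\Big)^{1/2}.$$
Let step $j$ be serious. Using in turn $x_j=y_j+t_jg_j$, the inequalities $\ell_j(u)\le f(u)\le f(x_j)$, and (4), we get
$$\|y_j-u\|^2-\|x_j-u\|^2\le 2t_j\langle g_j,u-y_j\rangle=2t_j\big(\ell_j(u)-\ell_j(y_j)\big)\le 2t_j\delta_j\le c\,\big(f(x_j)-f(x_{j+1})\big).$$
Thus the vector $\big(y_j-u,\sqrt{c(f(x_{j+1})-f_\infty)}\big)\in\mathbb R^{n+1}$ has norm at most $r_j$. Adding $(p_j,0)$ to it gives $r_{j+1}\le r_j+\|p_j\|$. The other steps leave $r_j$ unchanged. Hence
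$$\|x_j-u\|\le r_j\le r_i+\sum_{l\ge i}\|p_l\|\qquad\text{for all } j\ge i. \tag{7}$$

So $\{x_j\}$ is bounded and has a cluster point $\tilde x$. By continuity $f(\tilde x)=f_\infty$, and we may take $u=\tilde x$. The right side of (7) then tends to $0$ along the indices $i$ of a subsequence converging to $\tilde x$. Therefore $x_j\to\tilde x$. ∎

Next, we consider the stationarity measure. The conditions on $\{p_j\}$ in the following lemma are implied by Assumption 1.

**Lemma 2.** *Let $\{x_j\}$ and $\{p_j\}$ be bounded. In the case of a nonterminating inner loop, suppose also that $\liminf_j\|p_j\|=0$. Then $\inf_j v_j=0$.*

*Proof.* The cut $h_{x_j}$ is feasible in (2), so
$$\tfrac{t_j}2\|g_j\|^2\le W_j(\ell_j)\le W_j(h_{x_j})=\tfrac{t_j}2\|\nabla f(x_j)\|^2 .$$
Hence $\{g_j\}$ is bounded, and all the points $x_j,y_j,s_j$ lie in one open ball. Let $L>0$ be a Lipschitz constant of $f$ on this ball. Then $\|g_j\|\le\|\nabla f(x_j)\|\le L$ and $\|\nabla f(s_j)\|\le L$.

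Suppose that $v_j\ge v>0$ for all $j$. We show that no kind of step can occur infinitely often.

*Null steps.* At a null step (5) fails, so
$$v\le v_j<|f(y_j)-f(x_j)|\le L^2t_j .$$
Each null step multiplies the stepsize by $\mu^\alpha<1$, so there are finitely many of them. For large $j$ we therefore have $t_j=t>0$ and, by (3), $\delta_j\ge\delta:=\min\{1,2t\}\,v>0$.

*Serious steps.* From then on, each serious step lowers $f(x_j)$ by at least $\beta\delta$. Since $\{f(x_j)\}$ is bounded, there are finitely many of them.

*Enrichment steps.* We are left with a nonterminating inner loop, in which $x_j$ and $W_j=W$ no longer depend on $j$. Let $j$ be large and write $h:=h_{s_j}$. Since $s_j$ violates (4),
$$h(y_j)\ge f(s_j)-L\|p_j\|> f(x_j)-\beta\delta_j-L\|p_j\|=\ell_j(y_j)+(1-\beta)\delta_j-L\|p_j\| .$$
For $\tau\in[0,1]$, the cut $\ell_j+\tau(h-\ell_j)$ is feasible in the next subproblem. Expanding $W$ at this cut gives
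$$\begin{aligned}W(\ell_{j+1})&\le W(\ell_j)-\tau\big(h(y_j)-\ell_j(y_j)\big)+\tfrac t2\tau^2\|\nabla h-g_j\|^2\\ &\le W(\ell_j)-\tau\big[(1-\beta)\delta-L\|p_j\|-2tL^2\tau\big].\end{aligned}$$
Taking $\tau=0$ shows that $W(\ell_j)$ does not increase. Now fix $\tau\in(0,1]$ with $2tL^2\tau\le(1-\beta)\delta/3$. For infinitely many $j$ we have $L\|p_j\|\le(1-\beta)\delta/3$, and each such step lowers $W(\ell_j)$ by at least $\tau(1-\beta)\delta/3$. This contradicts $W(\ell_j)\ge0$. ∎

The principal result follows. Its three parts correspond to Theorems 2, 3 and 4 of [8].

**Theorem 2.** *Every infinite run of Algorithm 1 that satisfies Assumption 1 has the following properties.*

1. *If $X^*\neq\emptyset$, then $x_j\to\tilde x$ for some $\tilde x$ with $0\in\partial f(\tilde x)$.*
2. *Whether or not $X^*$ is empty, $f(x_j)\downarrow\inf f$.*
3. *If the inner loop does not terminate at a point $\bar x$, then $0\in\partial f(\bar x)$.*

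*Proof.* Suppose that $f(u)<f_\infty$ for some $u$. Then $\{x_j\}$ is bounded by Lemma 1, and $\inf_jv_j=0$ by Lemma 2. So (6) gives $f_\infty-f(u)\le0$, a contradiction. This proves part 2.

If $X^*\ne\emptyset$, Lemma 1 applies with $u\in X^*$, and the limit satisfies $f(\tilde x)=f_\infty=\inf f$. This proves part 1. In part 3, $x_j=\bar x$ for all large $j$, so $f(\bar x)=f_\infty=\inf f$. ∎

**Remark 1.** The proof uses the subproblem only through its values at $h_{x_j}$ and on the segment between the last aggregate cut and the new cut. The sampled points, the first test in (5) and the gradient selection rule play no part. Gradients may also be replaced throughout by arbitrary subgradients.

## 5 The role of the perturbation parameter

In this section, every pass uses the same bound $\sigma>0$. We first show that Assumption 1 cannot be deleted from Theorem 2, however small $\sigma$ is.

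**Example 1.** Let $f(a,b)=|a|$ on $\mathbb R^2$, $\varepsilon_0=1$ and $m\ge1$. Suppose that $\varepsilon_j=1$, that $x_j=(a_j,b_j)$ with $0<a_j<1$, and that one sampled point has a negative first coordinate.

Then $\operatorname{conv}\mathcal B_j$ consists of the cuts $(a,b)\mapsto\lambda a$ with $|\lambda|\le1$. The objective in (2) is $a_j-\lambda a_j+\lambda^2/2$, which is least at $\lambda=a_j$. Hence $v_j>0$, $\delta_j=a_j$ and $y_j=(0,b_j)\notin D$, and the step is serious. The vector
$$p_j=\Big(\tfrac12\min\{(1-\beta)a_j,\sigma\},\ (-1)^j\tfrac\sigma2\Big)\in B(0,\sigma)$$
is accepted if it is drawn first, and then $0<a_{j+1}<1$ and $\varepsilon_{j+1}=1$.

Repeating these choices produces an infinite run in which $b_j$ alternates between $b_0$ and $b_0+\sigma/2$. The iterates do not converge, although $X^*\ne\emptyset$.

The example concerns a single run. Much of Theorem 2 remains true with probability 1 for a constant $\sigma$.

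**Proposition 1.** *Let $\sigma$ be constant. With probability 1, if the run is infinite and $\{x_j\}$ is bounded, then $f(x_j)\downarrow\inf f$. In particular, with probability 1, part 3 of Theorem 2 holds. If $X^*$ is nonempty and bounded, then with probability 1 an infinite run satisfies $\operatorname{dist}(x_j,X^*)\to0$.*

*Proof.* Fix $\rho\in(0,\sigma]$, and let $E_j$ be the event that step $j$ is an enrichment step with $\|p_j\|>\rho$. Condition on the run up to the computation of $y_j$. The event $E_j$ is possible only if $y_j\notin D$ and $y_j$ violates (4).

In that case take $\xi\in\partial f(y_j)$. Every $p$ with $\langle\xi,p\rangle\ge0$ satisfies $f(y_j+p)\ge f(y_j)$, so almost every such $p$ is accepted. Considering only the first draw, we see that the conditional probability of $E_j$ is at most $1-\frac12(\rho/\sigma)^n$. Hence $\bigcap_{j\ge i}E_j$ has probability zero for each $i$.

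Taking the union over $i$ and rational $\rho$ shows that, with probability 1, a nonterminating inner loop has $\liminf_j\|p_j\|=0$. The first claim now follows from Lemma 2 and (6).

Finally, $\{x_j\}$ is bounded in a nonterminating inner loop. It is also bounded if $X^*$ is nonempty and bounded, because all sublevel sets of $f$ are then bounded [9, Corollary 8.7.1]. In both cases the first claim shows that every cluster point lies in $X^*$. ∎

Thus, for a constant $\sigma$, an infinite run converges with probability 1 when the minimizer is unique. We do not decide whether parts 1 and 2 of Theorem 2 hold with probability 1 for a constant $\sigma$ and every convex $f$. The argument of [8] does not decide this either, since it drops the perturbations.

## 6 Conclusion

We have reduced the convergence theory of the B-GS method to one Lyapunov inequality and one counting argument. Together they cover all convex objectives, all sample sizes and all gradient selection rules, with or without minimizers and with or without termination of the inner loop. They also give a precise meaning to the requirement that the differentiable perturbations be sufficiently small: any summable sequence of bounds is enough.
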